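# A Short Proof of Convergence for Haar Multiresolution Identification of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Pawlak and Hasiewicz showed that the Haar multiresolution estimate recovers the nonlinearity of a composite system driven by an independent, identically distributed input, when the memory of the system is an additive nonlinear moving average. We give a short proof of their theorem. One orthogonality identity replaces the average of the noise over a dyadic cell by its ordinary time average, so the covariances of the localized outputs are never computed. For an integrable nonlinearity, noise of finite variance and the original conditions on resolution and truncation, we obtain convergence in probability at almost every point where the input density is positive. Their local Lipschitz rate, including its mean-square form, is also proved, under their second-moment and covariance summability conditions.**

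***Index Terms*—Composite nonlinear systems, convergence rates, Haar multiresolution, martingale differences, nonparametric regression, pointwise consistency.**

## I. Introduction

IN MANY block-oriented systems the static nonlinearity is a regression function of the output on the present input. It can therefore be recovered by local averaging, without a parametric model. This approach goes back to Greblicki and Pawlak [2]; see [3] for its later development. The difficulty in analyzing it is that each input acts twice. It decides whether the current output enters the local average, and it also disturbs all later outputs.

Pawlak and Hasiewicz [8] studied the Haar estimate for a class of systems that includes cascade and parallel connections. Their main result [8, Theorem 1] is pointwise consistency without continuity assumptions. The proof computes the variance of the numerator of the estimate. Each covariance of two localized outputs is split into four terms, and the last of these into three more. A limit in the resolution is then taken at each lag, and the limits are summed under two summability conditions. The rate in [8, Theorem 2] rests on the same calculation.

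In this paper we avoid that calculation. Let $I_i$ indicate that the $i$th input lies in the cell of interest, let $p=EI_i$, and let $Z_i$ be the total noise. Then

$$\sum_{i=1}^n I_iZ_i=\sum_{i=1}^n (I_i-p)Z_i+p\sum_{i=1}^n Z_i. \tag{1.1}$$

The first sum on the right has orthogonal terms, since the present input is independent of the earlier inputs and of the past and present noise. The sum $\sum Z_i$ does not involve the cell. Thus the memory of the system and the resolution of the estimate can be treated separately.

The device (1.1) is known in other settings. It is a discrete form of the martingale in Wolff's proof that Poisson arrivals see time averages [11]; see [1] for Bernoulli arrivals. Martingale decompositions were used in kernel estimation by Wu and Mielniczuk [12], [7], and in wavelet regression by Kulik and Raimondo [6]. The closest argument known to us is that of Kulik and Lorek [5, eqs. (15), (16)]. They also multiply the estimation error by the denominator, and they split the noise term into a martingale and a time average. In [5] and [6], however, the error sequence is independent of the inputs, and [5] assumes twice differentiable regression and density functions. Those results do not cover the systems of [8].

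Our contribution is to show that (1.1) gives the whole consistency theorem of [8] in a few lines, although the noise is generated by the inputs themselves. We center only the indicator, so the conditional expectations of the noise used in [5] and [6] do not arise. The term containing the nonlinearity needs only a first-moment bound. Beyond elementary probability, the one result we cite is the Lebesgue differentiation theorem. We know of no earlier proof of the theorem along these lines.

## II. Nonlinear Composite Systems

The systems of [8] have the form

$$Y_i=\mu(X_i)+Z_i,\qquad Z_i=\sum_{j=1}^\infty d_j(X_{i-j})+\varepsilon_i. \tag{2.1}$$

Here $d_j=s_j\lambda_j$ for numbers $s_j$ and measurable functions $\lambda_j$. The measurable function $\mu$ is to be estimated from $(X_1,Y_1),\dots,(X_n,Y_n)$. We write $X$ for a generic input and assume the following.

*Assumption 1:* The inputs $\{X_i\}_{i\in\mathbb Z}$ are independent with a common density $f$, and the input sequence is independent of $\{\varepsilon_i\}$.

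*Assumption 2:* $Ed_j(X)=0$ for every $j$, and $\sum_{j\ge1}Ed_j^2(X)<\infty$.

*Assumption 3:* $E|\mu(X)|<\infty$.

*Assumption 4:* The $\varepsilon_i$ are uncorrelated, with mean zero and variance $\sigma^2<\infty$.

The series in (2.1) then converges in mean square, and

$$EZ_i=0,\qquad v:=EZ_i^2=\sigma^2+\sum_{j\ge1}Ed_j^2(X)<\infty.$$

All four assumptions follow from those of [8]. We omit the square integrability of $f$ and $\mu f$, which are (A1.1) and (A3.2) there, and the summability conditions (A2.3) and (A2.4). Assumption 3 weakens (A3.1), which is $E\mu^2(X)<\infty$. Only (A2.4) and (A3.1) will return, in Section V.

Condition (A1.2) of [8] is printed as $f\ge\eta>0$ on the whole line, which no density satisfies. The discussion following it explains that it restricts the points at which $\mu$ is estimated. We read it in that sense and require $f(x)>0$. Some such restriction is necessary, since the data say nothing about $\mu$ on an interval where $f$ vanishes.

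## III. The Identification Algorithm

Let $\varphi_{mk}=2^{m/2}\mathbf 1_{[k2^{-m},(k+1)2^{-m})}$ be the Haar scaling functions, and let

$$\hat a_{mk}=\frac1n\sum_{i=1}^nY_i\varphi_{mk}(X_i),\qquad \hat b_{mk}=\frac1n\sum_{i=1}^n\varphi_{mk}(X_i).$$

With the convention $0/0=0$, the estimate of [8] is

$$\hat\mu(x)=\frac{\sum_{|k|\le N}\hat a_{mk}\varphi_{mk}(x)}{\sum_{|k|\le N}\hat b_{mk}\varphi_{mk}(x)}.$$

The integers $m=m(n)$ and $N=N(n)$ satisfy

$$N\ge2^m|x|,\qquad m\to\infty,\qquad 2^m/n\to0. \tag{3.1}$$

These are conditions (5.10), (5.12) and (5.13) of [8].

Fix $x$, and let $A$ be the dyadic interval of length $2^{-m}$ containing it. Put

$$I_i=\mathbf 1_A(X_i),\qquad S=\sum_{i=1}^nI_i,\qquad p=\int_Af(u)\,du.$$

Only $k=\lfloor2^mx\rfloor$ has $\varphi_{mk}(x)\ne0$, and $|k|\le N$ by (3.1). Hence $\hat\mu(x)=\sum_iI_iY_i/S$. When $p>0$, substituting (2.1) gives

$$D\,\{\hat\mu(x)-\mu(x)\}=B+R, \tag{3.2}$$

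where

$$D=\frac{S}{np},\qquad B=\frac1{np}\sum_{i=1}^nI_i\{\mu(X_i)-\mu(x)\},\qquad R=\frac1{np}\sum_{i=1}^nI_iZ_i.$$

This also holds when $S=0$, as both sides then vanish.

## IV. Convergence Analysis

We use one lemma for each sum on the right of (1.1). Both are proved in the Appendix. Let $\bar Z_n=n^{-1}\sum_{i=1}^nZ_i$.

*Lemma 1:* Under Assumptions 1, 2 and 4, if $p>0$, then

$$E(R-\bar Z_n)^2=\frac{(1-p)v}{np}.$$

*Lemma 2:* Under Assumptions 1, 2 and 4, $E\bar Z_n^2\to0$. If in addition

$$K:=\sum_{t=1}^\infty\sum_{j=1}^\infty E|d_j(X)d_{j+t}(X)|<\infty, \tag{4.1}$$

then $E\bar Z_n^2\le(v+2K)/n$.

Condition (4.1) is (A2.4) of [8], and it is used only for the rate.

A point $x$ is a *Lebesgue point* of an integrable function $w$ if

$$\frac1r\int_{x-r}^{x+r}|w(u)-w(x)|\,du\to0\qquad\text{as }r\downarrow0.$$

Every continuity point has this property. By the Lebesgue differentiation theorem [10, Ch. 7], so does almost every point. Both $f$ and $g=\mu f$ are integrable, the latter by Assumption 3. The next statement contains [8, Theorem 1].

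*Theorem 1:* Under Assumptions 1–4 and (3.1),

$$\hat\mu(x)\to\mu(x)\qquad\text{in probability}$$

at every common Lebesgue point of $f$ and $g$ with $f(x)>0$. In particular, this holds at almost every $x$ with $f(x)>0$, and at every such $x$ where $\mu$ and $f$ are continuous.

*Proof of Theorem 1:* Since $A\subset[x-2^{-m},x+2^{-m}]$,

$$2^m\int_A|w(u)-w(x)|\,du\to0\qquad\text{for }w=f\text{ and }w=g. \tag{4.2}$$

Thus $2^mp\to f(x)>0$, and (3.1) gives $np\to\infty$.

The count $S$ is binomial, so

$$E(D-1)^2\le\frac1{np}\to0.$$

By Lemmas 1 and 2,

$$ER^2\le\frac{2v}{np}+2E\bar Z_n^2\to0. \tag{4.3}$$

Finally, $\{\mu(u)-\mu(x)\}f(u)=g(u)-g(x)-\mu(x)\{f(u)-f(x)\}$, so (4.2) gives

$$E|B|\le\frac{2^m\int_A|\mu(u)-\mu(x)|f(u)\,du}{2^mp}\to0.$$

Hence $D\to1$ and $B+R\to0$ in probability, and the theorem follows from (3.2). □

*Remark 4.1:* The hypotheses are strictly weaker than those of [8]. Take the cascade system with $\lambda_j=\mu$ and $s_j=j^{-3/4}$, where $E\mu(X)=0$ and $0<E\mu^2(X)<\infty$. Assumptions 2 and 3 hold. Conditions (A2.3) and (A2.4) of [8] both fail, because $\sum_js_j=\infty$.

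## V. Convergence Rates

The same identity gives the rate on the event $\{S\ge np/2\}$. For the mean-square error we must also control the quotient when the cell holds few observations. This is done by the next lemma, proved in the Appendix. Separating small cell counts is a standard step for local averaging estimates; see [4] for the theory with independent data. Here it needs some care, because the noise and the count are dependent.

*Lemma 3:* Let Assumptions 1–4 hold, with $E\mu^2(X)<\infty$ and $N\ge2^m|x|$. Then

$$E\big[\{\hat\mu(x)-\mu(x)\}^2\mathbf 1_{\{S<np/2\}}\big]\le Cn^2(2/e)^{np/2},$$

where $C=8\{E\mu^2(X)+v+\mu^2(x)\}$.

*Theorem 2:* Let Assumptions 1–4 and (4.1) hold, with $E\mu^2(X)<\infty$. Suppose that for all $u$ in a neighborhood of $x$,

$$|\mu(u)-\mu(x)|\le L|u-x|^\alpha,\qquad f(u)\ge\eta>0, \tag{5.1}$$

where $0<\alpha\le1$. Fix $0<\delta\le\alpha$ and choose

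$$m=\left\lfloor\frac{\log_2n}{2\delta+1}\right\rfloor,\qquad N\ge n^{1/(2\delta+1)}|x|.$$

Then

$$E\{\hat\mu(x)-\mu(x)\}^2=O\big(n^{-2\delta/(2\delta+1)}\big),$$

and $\hat\mu(x)-\mu(x)=O(n^{-\delta/(2\delta+1)})$ in probability.

*Remark 5.1:* In [8, Theorem 2] the density is positive at $x$ and satisfies a local Lipschitz condition of order $\beta$ there. This implies the lower bound in (5.1), so that theorem is the case $\delta=\min(\alpha,\beta)$. One may also take $\delta=\alpha$, whatever the smoothness of $f$. A rate independent of that smoothness was obtained earlier in [9], for a semi-recursive Haar estimate in Hammerstein systems.

*Proof of Theorem 2:* We have $\frac12n^{1/(2\delta+1)}<2^m\le n^{1/(2\delta+1)}$, so (3.1) holds. For large $n$, (5.1) holds throughout $A$. Hence

$$np\ge\eta n2^{-m}\ge\eta\, n^{2\delta/(2\delta+1)},\qquad |B|\le L2^{-m\alpha}D.$$

On the event $\{D\ge1/2\}$, (3.2) therefore gives

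$$|\hat\mu(x)-\mu(x)|\le L2^{-m\alpha}+2|R|.$$

By Lemmas 1 and 2 and $p\le1$,

$$ER^2\le\frac{2v}{np}+\frac{2(v+2K)}{n}\le\frac{4(v+K)}{np}.$$

Using Lemma 3 on the complementary event, we obtain

$$E\{\hat\mu(x)-\mu(x)\}^2\le2L^22^{-2m\alpha}+\frac{32(v+K)}{np}+Cn^2(2/e)^{np/2}.$$

The first two terms are $O(n^{-2\delta/(2\delta+1)})$, and the third decreases faster than any power of $n$. The rate in probability follows by Markov's inequality. □

*Remark 5.2:* In [8] the mean-square rate of the quotient is deduced from those of its numerator and denominator, by Lemma 4 of that paper. This implication fails in general. Suppose both target values are $1$, let $\hat g=1$, and let $\hat f$ equal $1/n$ with probability $1/n$ and $1$ otherwise. Then $E(\hat f-1)^2\le1/n$, but $E(\hat g/\hat f-1)^2=(n-1)^2/n$. Lemma 3 above supplies the missing step, so the rate stated in [8] is correct.

## VI. Concluding Remarks

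The consistency theorem of [8] reduces to three facts: the variance of a binomial count, the comparison of the cell average of the noise with its time average, and Lebesgue differentiation of $f$ and $\mu f$. The functions $\lambda_j$ are never evaluated or localized at $x$. This is why no pointwise condition on them is needed, and why the points of convergence in Theorem 1 do not depend on the dynamics.

The moving-average form enters Theorem 1 only through causality and Lemma 2. The proof therefore applies to any noise with constant finite second moment and $E\bar Z_n^2\to0$, provided each $X_i$ is independent of $(X_1,\dots,X_{i-1},Z_1,\dots,Z_i)$. Our proof of the mean-square rate uses the additive structure once more, in Lemma 3.

## Appendix

*Proof of Lemma 1:* By (1.1),

$$R-\bar Z_n=\frac1{np}\sum_{i=1}^n(I_i-p)Z_i.$$

The variables $I_1,\dots,I_{i-1},Z_1,\dots,Z_i$ are functions of $\{X_k\}_{k<i}$ and the measurement noise. They are therefore jointly independent of $I_i$. For $k<i$, the product of the $k$th and $i$th summands thus contains the independent centered factor $I_i-p$, and so has mean zero. By the same independence, each summand has second moment $p(1-p)v$. Hence $E(R-\bar Z_n)^2=np(1-p)v/(np)^2$. □

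*Proof of Lemma 2:* Terms of (2.1) that involve different inputs are orthogonal, and each $\varepsilon_i$ is orthogonal to all other terms. For $t\ge1$ this gives

$$c_t:=EZ_iZ_{i+t}=\sum_{j\ge1}E\{d_j(X)d_{j+t}(X)\},$$

and consequently

$$E\bar Z_n^2\le\frac1n\Big(v+2\sum_{t=1}^{n-1}|c_t|\Big).$$

By the Cauchy–Schwarz inequality, $c_t^2\le v\sum_{j>t}Ed_j^2(X)\to0$, which proves the first assertion. Under (4.1) we have $\sum_t|c_t|\le K$, which proves the second. □

*Proof of Lemma 3:* Let $G=\{S<np/2\}$ and $\rho=2(2/e)^{np/2}$. Suppose that $V$ is square integrable and independent of $S-I_k$ for some $1\le k\le n$. Since $\mathbf 1_G\le2^{np/2-(S-I_k)}$,

$$E(V^2\mathbf 1_G)\le2^{np/2}(1-p/2)^{n-1}EV^2\le\rho\,EV^2. \tag{A.1}$$

Taking $V=1$ gives $P(G)\le\rho$.

For $1\le i\le n$, write $Y_i=V_0+V_1+\dots+V_i$, where

$$V_0=\varepsilon_i+\sum_{k\le0}d_{i-k}(X_k),\qquad V_k=d_{i-k}(X_k)\ \ (1\le k<i),\qquad V_i=\mu(X_i).$$

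For $k\ge1$ the variable $V_k$ is independent of $S-I_k$, and $V_0$ is independent of $S-I_1$. Moreover, $\sum_kEV_k^2=E\mu^2(X)+v$. Since $Y_i^2\le2n\sum_kV_k^2$, (A.1) gives

$$E(Y_i^2\mathbf 1_G)\le2n\rho\,\{E\mu^2(X)+v\}.$$

The estimate is either zero or an average of some of the $Y_i$, so $\hat\mu^2(x)\le\sum_{i=1}^nY_i^2$. Therefore

$$E\big[\{\hat\mu(x)-\mu(x)\}^2\mathbf 1_G\big]\le4n^2\rho\,\{E\mu^2(X)+v\}+2\rho\,\mu^2(x)\le Cn^2(2/e)^{np/2}.\qquad\square$$
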